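# Undecidable identities of propositional logic programs with star or dual

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the laws of propositional Horn programs under sequential composition can be decided, or at least axiomatized. A law is an identity that holds over every finite alphabet. We show that the laws of composition, Kleene star and the empty program are $\Pi^0_1$-complete in two variables, whether programs are compared by equality, by their immediate consequence operators or by their least models. The laws of composition, union and the dual are $\Pi^0_1$-complete in one variable when programs are compared by equality. For the two semantic comparisons, all these operations together have a decidable theory if the star is applied only to terms of the form $1\cup\tau$.

## 1. Introduction

An algebra of programs is meant to replace reasoning about programs by calculation. Antić (2024) proposed such an algebra for propositional Horn programs. Its product is sequential composition, which resolves every body atom of a rule against a second program. It comes with union, a *dual* $P^d$ that reverses the arrows of $P$, and a *Kleene star* $P^*$ that collects the powers of $P$.

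When every rule has exactly one body atom, these operations are the composition, union, converse and reflexive transitive closure of binary relations, whose identities are decidable (Bloom, Ésik, & Stefanescu, 1995).

The **purpose of this paper** is to answer the corresponding question for arbitrary bodies: *can the identities of this algebra be decided, or generated from axioms?*

The **motivation** is that the usual causes of undecidability are absent. Programs are finite, all operations are monotone, and there is no negation, intersection or residuation. However, the star and the dual each behave in a new way once a rule has several body atoms. The star makes all branches of a derivation take the same number of steps, and the dual lets terms compare the sizes of bodies.

The **main results** are the following, with validity taken over all finite alphabets.

1. It is undecidable whether $s^*I\subseteq t^*I$ holds for all programs and interpretations $I$, where $s,t$ are terms in composition, union and the unit (Theorem 2). The identities of composition, star and the empty program are $\Pi^0_1$-complete in two variables, under equality, subsumption equivalence and least model equivalence (Theorem 5).

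2. Under equality, the identities of composition, union and the dual are $\Pi^0_1$-complete in one variable (Theorem 11). This needs neither iteration nor constants.

3. If the star occurs only in the form $(1\cup\tau)^*$, the identities of all the operations are decidable under subsumption equivalence and under least model equivalence (Theorem 13).

For the wider project of an algebra of logic programs, the first two results rule out complete effective calculi, and the third describes a fragment in which semantic reasoning can be automated.

## 2. Preliminaries

### 2.1 Programs

Let $A$ be a finite alphabet of atoms. A *rule* $a\leftarrow B$ has a *head* $a\in A$ and a *body* $B\subseteq A$. It is a *fact* if $B=\emptyset$. A *program* is a set of rules, and $f(P)$ is the set of facts of $P$. A program is *proper* if it has no facts, and *Krom* if its bodies have at most one atom. An *interpretation* $I\subseteq A$ is identified with a set of facts.

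Following Antić (2024), define
$$
\begin{aligned}
PR=P\circ R&=\Big\{a\leftarrow\bigcup_{b\in B}C_b\ \Big|\ (a\leftarrow B)\in P,\ (b\leftarrow C_b)\in R\text{ for each }b\in B\Big\},\\
1&=\{a\leftarrow a\mid a\in A\},\\
P^d&=f(P)\cup\{b\leftarrow a\mid (a\leftarrow B)\in P,\ b\in B\},\\
P^*&=\bigcup_{n\ge0}P^n,\qquad P^0=1,\quad P^{n+1}=P^nP.
\end{aligned}
$$
All operations are monotone. Composition is not associative, and omitted brackets are read from the left.

The *immediate consequence operator* $T_P$ maps $I$ to the set of heads of those rules of $P$ whose bodies lie in $I$. Its least fixed point is the *least model* $LM(P)$. Two programs are *subsumption equivalent* if they have the same operator, and *least model equivalent* if they have the same least model. On interpretations, both equivalences coincide with equality.

The following laws hold for interpretations $I,J$ (Antić, 2024, §6):
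$$
PI=T_P(I),\qquad (PR)I=P(RI),\qquad (P\cup R)I=PI\cup RI,\qquad I^*J=I\cup J.\tag{1}
$$
Thus brackets do not matter in a product applied to an interpretation. Moreover, $P^*I=\bigcup_nT_P^n(I)$ and $LM(P)=(1\cup P)^*\emptyset$.

### 2.2 Identities

An *assignment* maps variables to programs over a common finite alphabet. Once it is fixed, we identify terms with their values. An identity is *valid* if its two sides are equal under every assignment. Validity *modulo* one of the two equivalences is defined in the same way. In all three senses the valid identities form a $\Pi^0_1$ set, since counterexamples can be enumerated.

We write $\sigma\preceq\tau$ if $\sigma I\subseteq\tau I$ for all assignments and interpretations $I$. We write $\sigma\approx\tau$ if also $\tau\preceq\sigma$. By (1), the relation $\preceq$ is preserved by union, composition, star and substitution.

## 3. The Kleene Star

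Each application of $T_P$ in the computation of $P^*I$ sees only the result of the preceding one.

**Example 1.** Let $P=\{a\leftarrow\{b,c\},\ b\leftarrow c\}$ and $I=\{c\}$. Then $PI=\{b\}$ and $P^2I=\emptyset$. So $P^*I$ contains $b$ and $c$, but not $a$.

We use this to let the powers of one term run a Turing machine on a tape supplied by the powers of another.

### 3.1 Computations

Let $M$ be a deterministic Turing machine, started in state $q_0$ on cell $0$ of a blank two-way tape. Let $\Gamma$ consist of the tape symbols, including the blank $\square$, and the *head symbols*, which are pairs of a state and a tape symbol. One step of $M$ is described by a local rule $\delta:\Gamma^3\to\Gamma$. We arrange that the head disappears when $M$ halts.

Put $C=\Gamma\cup\{\#,\flat\}$. We count $\flat$ as a head symbol and let $\delta$ read $\#$ as $\square$. Define *rows* $W_m:\{3m,\dots,5m\}\to C$ as follows. Put $W_0(0)=\flat$. For $m\ge1$, put $W_m(3m)=W_m(5m)=\#$, and for $|i|<m$ let $W_m(4m+i)$ be the content of cell $i$ after $m-1$ steps.

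A *production* $(w,j,c)$ says that if the word $w$ occurs in a row and ends at position $n$, then the next row has $c$ at position $n+j$. We take the productions
$$(\flat,3,\#),\qquad(\flat,4,(q_0,\square)),\qquad(\flat,5,\#)$$
and, for $\beta\in\Gamma$ and $\alpha,\gamma\in\Gamma\cup\{\#\}$,
$$
\begin{gathered}
(\#\beta\gamma,1,\#),\qquad(\#\beta\gamma,2,\delta(\square,\square,\beta)),\qquad(\alpha\beta\gamma,3,\delta(\alpha,\beta,\gamma)),\\
(\alpha\beta\#,4,\delta(\beta,\square,\square)),\qquad(\alpha\beta\#,5,\#).
\end{gathered}
$$
Applied to $W_m$, they produce exactly the entries of $W_{m+1}$.

Let $\ell_m$ be the position of the head symbol in $W_m$, if there is one. Then $\ell_0=0$, and $3\le\ell_{m+1}-\ell_m\le5$ whenever $\ell_{m+1}$ exists. If $M$ runs forever, every $\ell_m$ exists. Otherwise only finitely many do.

### 3.2 One Star on Each Side

Take variables $u,v,y$ and $x_c$ for $c\in C$, and put
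$$U=u\cup v,\qquad X=\bigcup_{c}x_c,\qquad X_c^-=\bigcup_{c'\ne c}x_{c'},\qquad s=UXy,\qquad r=XyU.$$
For letters $c$ and nonempty words $w$ over $C$, define
$$\langle c\rangle=1\cup X_c^-,\qquad\langle wc\rangle=1\cup X_c^-yU\langle w\rangle.$$
Let $t$ be the union of the following terms:

- (T1) $y$, $x_\flat y$, and $vr^jXy$ for $0\le j\le4$;
- (T2) $(yUX)^j$ for $3\le j\le5$;
- (T3) $x_cyUr^{j-1}\langle w\rangle$ for every production $(w,j,c)$;
- (T4) $ur^j\langle c\rangle$ and $vr^{j+5}\langle c\rangle$ for every head symbol $c$ and $0\le j\le4$.

**Theorem 2.** *We have $s^*\preceq t^*$ iff $M$ runs forever. Hence deciding $s^*\preceq t^*$ for terms $s,t$ over $\{\circ,\cup,1\}$ is $\Pi^0_1$-complete.*

*Proof.* Suppose that $M$ runs forever, and fix any assignment and interpretation $I$. Put $S_n=s^nI$, $G_n=yS_n$ and $Z_n=XG_n$. Then
$$S_{n+1}=uZ_n\cup vZ_n,\qquad G_{n+1}=yUZ_n=yUXG_n,\qquad Z_{n+1}=rZ_n.$$
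Let $J_m=t^{m+1}I$. We claim that
$$G_n\cup x_{W_m(n)}G_n\subseteq J_m\qquad(3m\le n\le5m).\tag{2}$$

First observe that (2), for a given $m$, implies
$$Z_n\subseteq\langle w\rangle J_m\quad\text{whenever $w$ occurs in $W_m$ and ends at $n$.}\tag{3}$$
To see this, let $c$ be the last letter of $w$. We have $Z_n=x_cG_n\cup X_c^-G_n$ and $x_cG_n\subseteq J_m$. If $w=c$, use $G_n\subseteq J_m$. If $w=w'c$, use $G_n=yUZ_{n-1}\subseteq yU\langle w'\rangle J_m$, which holds by induction on the length of $w$.

For $m=0$, claim (2) follows from (T1). Assume it for $m$. By (T2), $J_{m+1}$ contains $G_n$ for $3m+3\le n\le5m+5$. If a production $(w,j,c)$ applies to $W_m$ at $n$, then by (3) and (T3), $J_{m+1}$ contains $x_cyUr^{j-1}Z_n=x_cG_{n+j}$. This proves (2).

By (3) and (T4), $J_{m+1}$ contains $uZ_n$ and $vZ_{n+5}$ for $\ell_m\le n\le\ell_m+4$. These intervals cover all $n\ge0$. By (T1), $J_0$ contains $vZ_0,\dots,vZ_4$. Hence $t^*I$ contains every $S_{n+1}$. It also contains $S_0=I$, so $s^*I\subseteq t^*I$.

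Now suppose that $M$ halts. Choose $N$ with $N>\ell_m+4$ whenever $\ell_m$ exists. Take the atoms $o$, $g_n$, $(n,c)$, $a_n$, $b_n$ for $0\le n\le N$ and $c\in C$. Put
$$I=S_0=\{o\},\qquad S_{n+1}=\{a_n,b_n\},\qquad Z_n=\{n\}\times C.$$
With $n$ ranging over $0,\dots,N$, assign
$$y=\{g_n\leftarrow S_n\},\quad x_c=\{(n,c)\leftarrow g_n\},\quad u=\{a_n\leftarrow Z_n\},\quad v=\{b_n\leftarrow Z_n\}.$$
These programs are proper, so their operators map $\emptyset$ to $\emptyset$. We have $s^nI=S_n$ for $n\le N+1$, and therefore $a_N\in s^*I$.

Let $H_m$ consist of the following atoms, omitting indices above $N$:

- all $g_n$, and the atoms $(n,W_m(n))$ for $3m\le n\le 5m$;
- $b_0,\dots,b_4$, if $m=0$;
- $a_\ell,\dots,a_{\ell+4}$ and $b_{\ell+5},\dots,b_{\ell+9}$, if $m\ge1$ and $\ell=\ell_{m-1}$ exists.

No $H_m$ contains $a_N$. It therefore suffices to show $tI\subseteq H_0$ and $tH_m\subseteq H_{m+1}$. Since $XI=UI=\emptyset$, we have $\langle w\rangle I=I$, and only (T1) contributes to $tI$. This gives the first inclusion.

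For the second, note that $H_m$ includes no $S_n$. So $yH_m=\emptyset$, and (T1) contributes nothing. The terms (T2) contribute only atoms $g_n$.

Next, $Z_n\subseteq\langle w\rangle H_m$ implies that $w$ occurs in $W_m$ and ends at $n$. Indeed, let $c$ be the last letter of $w$. Since $(n,c)$ is not a head of $X_c^-$, it lies in $H_m$, so $W_m(n)=c$. If $w=w'c$ with $w'$ nonempty, choose $c'\neq c$. The atom $(n,c')$ is not in $H_m$, so $g_n\in yU\langle w'\rangle H_m$. This forces $n\ge1$ and $Z_{n-1}\subseteq\langle w'\rangle H_m$, and induction applies.

Finally, for any interpretation $J$, the sets $x_cyUr^{j-1}J$, $ur^jJ$ and $vr^jJ$ contain only atoms $(n+j,c)$, $a_{n+j}$ and $b_{n+j}$, respectively, with $Z_n\subseteq J$. Hence (T3) and (T4) contribute only atoms of $H_{m+1}$. ∎

### 3.3 Removing Union

We first show how to store several programs in two.

**Lemma 3.** *Let $P_1,\dots,P_h$ be programs over $A$, and let $H\ge h$. Put $A'=A\times\{0,\dots,H\}$, identify $a$ with $(a,0)$, and define*
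$$
\begin{aligned}
D&=\{(a,i-1)\leftarrow(a,i)\mid a\in A,\ 1\le i\le H\},\\
Q&=\{(a,i)\leftarrow B\mid 1\le i\le h,\ (a\leftarrow B)\in P_i\}.
\end{aligned}
$$
*Then $D^iQ=\emptyset$ for $i>h$. For dual-free $\sigma,\tau$, a counterexample to $\sigma\preceq\tau$ remains one when each $P_i$ is replaced by $D^iQ$. This may be done for several groups of variables at once, with a common $H$.*

*Proof.* For $i\geq1$, the program $D^iQ$ consists of the rules $(a,j-i)\leftarrow B$ with $i\le j\le h$ and $(a\leftarrow B)\in P_j$. So it is empty for $i>h$, and otherwise $(D^iQJ)\cap A=P_i(J\cap A)$ for all $J\subseteq A'$. By (1) and induction, the new value $\tau'$ of any dual-free term $\tau$ satisfies $(\tau'J)\cap A=\tau(J\cap A)$. ∎

**Lemma 4.** *From the terms $s,t$ constructed in §3.2 one can compute terms $\hat s,\hat t$ over $\{\circ,{}^*\}$ such that $s^*\preceq t^*$ iff $\hat s^*\preceq\hat t^*$.*

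*Proof.* Call $1$ a *normal* term of depth $0$. If $z_1,\dots,z_n$ are variables, $n\geq1$, and $\tau_1,\dots,\tau_n$ are normal, call
$$z_1\tau_1\cup\dots\cup z_n\tau_n\qquad\text{and}\qquad1\cup z_1\tau_1\cup\dots\cup z_n\tau_n\tag{4}$$
normal, of depth one more than the largest depth of a $\tau_i$. By (1), up to $\approx$ we may assume that $t$ is normal. It is of the first kind, since each of (T1)–(T4) begins with a variable. Let $k$ be its depth.

Take new variables $e_1,\dots,e_k$, and put $E_j=e_1\cdots e_j$, $F_j=e_{j+1}\cdots e_k$ and $E=E_k$. Empty products and factors $1$ are omitted throughout. For each of the three groups $\{u,v\}$, $\{x_c\mid c\in C\}$ and $\{y\}$, take two new variables $p,q$ and put $\pi=Ep$. If $z$ is the $i$-th member of a group of $h$ variables, define
$$z^\circ=(\pi^h)^*\pi^iEq,\qquad\tilde z=p(\pi^h)^*\pi^{i-1}Eq.$$
The operator of $z^\circ$ is the union of the operators of $\pi^{hn+i}Eq$ for $n\ge0$. Hence $z^\circ\preceq E\tilde z$, and the union of the $z^\circ$ over a group is $\approx\pi^*\pi Eq$.

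Let $\tau^\circ$ result from $\tau$ by substituting $z^\circ$ for each $z$. Let $\hat s$ be the product of the three terms $\pi^*\pi Eq$, so that $\hat s\approx s^\circ$. Put $\hat1=1$. For $\tau$ as in (4), of depth $j\le k$, define
$$\varphi_i=F_j\tilde z_i\hat\tau_i,\qquad
\hat\tau=\begin{cases}E_j\,\varphi_1^*\cdots\varphi_n^*&\text{for the first kind,}\\ E_j^*\,\varphi_1^*\cdots\varphi_n^*&\text{for the second kind.}\end{cases}$$
A star contains both $1$ and its argument, so induction gives $\tau^\circ\preceq\hat\tau$. Thus $s^*\preceq t^*$ implies $\hat s^*\approx(s^\circ)^*\preceq(t^\circ)^*\preceq\hat t^*$.

Conversely, take a counterexample to $s^*\preceq t^*$ with interpretation $I$, and apply Lemma 3 to the three groups. Pass to the alphabet $A'\times\{0,\dots,k\}$. Call $A'\times\{j\}$ *layer* $j$, identify $A'$ with layer $0$, and write $J_0$ for $J\cap A'$. Assign
$$e_j=\{(a,j-1)\leftarrow(a,j)\mid a\in A'\}.$$
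To $p$ and $q$ assign the programs $D$ and $Q$ of their group, with all heads moved to layer $k$.

Then $Ep=D$ and $Eq=Q$. If $z$ is the $i$-th member of its group, $z^\circ$ has the operator of $D^iQ$. So $\hat s^*I\not\subseteq(t^\circ)^*I$ by Lemma 3. Since $T_D$ preserves unions, $\tilde zJ$ is the copy of $z^\circ J_0$ in layer $k$, for every $J$.

We show by induction on the depth $j$ of $\tau$ that
$$(\hat\tau J)_0=\tau^\circ J_0\quad\text{if $J$ is disjoint from layers }1,\dots,j.\tag{5}$$
The case $j=0$ is trivial. Let $j\ge1$, and let $L$ be an interpretation disjoint from layers $1,\dots,j-1$. By induction, $\varphi_iL$ is the copy of $z_i^\circ\tau_i^\circ L_0$ in layer $j$. The same description applies to the further iterates, whose arguments are empty in layer $0$. By monotonicity they add nothing, so $\varphi_i^*L=L\cup\varphi_iL$. This set again avoids layers $1,\dots,j-1$ and agrees with $L$ in layer $0$.

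Consequently, $\varphi_1^*\cdots\varphi_n^*J$ is $J$ together with the copy of $\bigcup_iz_i^\circ\tau_i^\circ J_0$ in layer $j$. The operator of $E_j$ moves layer $j$ to layer $0$ and discards everything else, and $E_j^*=1\cup E_j$. This proves (5).

Since $\hat t$ begins with $E_k$, the set $\hat tJ$ always lies in layer $0$. So $\hat tJ=t^\circ J$ for $J\subseteq A'$. Therefore $\hat t^*I=(t^\circ)^*I$, which does not contain $\hat s^*I$. ∎

**Theorem 5.** *The valid identities over $\{\circ,{}^*,\emptyset\}$ in two variables form a $\Pi^0_1$-complete set. The same holds modulo subsumption equivalence and modulo least model equivalence.*

*Proof.* With a new variable $z$, put $\alpha=\hat s^*(z\emptyset)$ and $\beta=\hat t^*(z\emptyset)$. The value $z\emptyset=f(z)$ ranges over all interpretations. By Theorem 2 and Lemma 4, $\alpha\preceq\beta$ iff $M$ runs forever.

Replace the $i$-th variable by $y^ix$, for all $i\geq 1$ simultaneously. By substitution and Lemma 3, this does not affect whether $\alpha\preceq\beta$. Both terms always denote interpretations. By (1), the identity $\alpha^*\beta=\beta$ therefore expresses $\alpha\preceq\beta$ in each of the three senses. ∎

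## 4. The Dual

We now drop the star and the constants. The dual lets a term move in both directions along rules. We use it to compare products of body sizes, and we reduce Hilbert's tenth problem to such comparisons.

### 4.1 Widths

The *width* $\|P\|$ is the least positive integer bounding the sizes of the bodies in $P$. Clearly
$$\|PR\|\le\|P\|\,\|R\|,\qquad\|P\cup R\|=\max(\|P\|,\|R\|),\qquad\|P^d\|=1.\tag{6}$$
For $n\ge1$, put
$$[n]=\{a\leftarrow B\mid a\in A,\ B\subseteq A,\ 1\le|B|\le n\}.$$

**Lemma 6.** *We have $[m][n]=[mn]$, and $[\,\|P\|\,]\subseteq[1]\cup([1]P)[1]$ for every program $P$.*

*Proof.* A product of proper programs is proper, so (6) gives $[m][n]\subseteq[mn]$. Conversely, split a body of $[mn]$ into at most $m$ nonempty blocks of size at most $n$. Take one atom from each block as the intermediate body.

For the second claim, we may assume $n=\|P\|>1$. Then $[1]P$ has a body of size $n$ for every head. Composition with $[1]$ maps this body onto any nonempty set of size at most $n$. ∎

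**Definition 7.** A *width system* consists of unknowns $n_i,a_i,b_i$ for $1\le i\le k$ and monomials $\mu_1,\dots,\mu_m$, where $k,m\ge1$. A monomial is a possibly empty product of unknowns, with repetitions allowed. A *solution* assigns positive integers so that
$$n_i\le a_i+b_i\quad(1\le i\le k),\qquad\mu_j<n_1\cdots n_k\quad(1\le j\le m).$$

**Lemma 8.** *Solvability of width systems is $\Sigma^0_1$-complete.*

*Proof.* Call $n_i$ a *main* unknown and $a_i,b_i$ its *parts*. Parts that occur in no monomial can be chosen large and impose no restriction. For a monomial $\mu$ and distinct main unknowns $n,n'$, we can impose $\mu<n$ or $\mu<nn'$: once the system is complete, multiply both sides by the remaining main unknowns.

*Bounding by two.* To impose $e\le2$ on any unknown $e$, take new main unknowns $n,n'$ with parts $a,b$ and $a',b'$. Require
$$b<n',\qquad ea<n,\qquad ea'<n,\qquad eb'<n.$$
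Then $n\le a+b<a+a'+b'<3n/e$, so $e\le2$. Conversely, if $e\le2$, take $n=5$, $n'=4$, $b=3$ and $a=a'=b'=2$.

In the rest of the proof, $x,y,z,z'$ are main unknowns required to exceed $1$.

*Successor.* Take a new main unknown $n$ with parts $a,b$, and require $x<n$, $a<x$ and $b\le2$. This forces $n=x+1$, and it is satisfied by $a=x-1$ and $b=2$. The parts of $x$ are not used.

*Equality and multiplication.* We have $x=y$ iff $x<y+1$ and $y<x+1$. For distinct unknowns $x,y$, we have $z=xy$ iff some $z'$ satisfies $z=z'+1$ and $z'<xy<z+1$. To form a square, first make a copy of the unknown.

*Addition.* Following Robinson (1949), we use the equivalence
$$x+y=z\iff(xz+1)(yz+1)=z^2(xy+1)+1,$$
which holds for positive integers by expanding both sides.

Solvability of polynomial equations in natural numbers is $\Sigma^0_1$-complete (Matiyasevich, 1970). Shift the variables so that they range over integers at least $2$, move negative terms across, and add one variable to both sides. Each side is now built from variables by successor, addition and multiplication, and all intermediate values are at least $2$. Naming these values by main unknowns gives a width system that is solvable iff the equation is. ∎

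### 4.2 From Width Systems to Identities

Given a width system, take variables $y$ and $x_i,u_i,v_i$ for $1\le i\le k$. Let $V$ be their union, and put
$$N=V^d\cup V^{dd},\qquad K=N\cup N^2\cup\dots\cup N^{16k}.$$
Represent the unknowns $n_i$, $a_i$ and $b_i$, respectively, by the terms
$$w_i=x_i(u_i\cup v_i),\qquad x_i(Ku_i),\qquad x_i(Kv_i).$$
Let $t_j$ be the product of $K$ and one factor $K\cup(Kw)K$ for each occurrence of an unknown in $\mu_j$, where $w$ represents that unknown. Finally, put
$$s=(w_1y^d)\cdots(w_ky^d),\qquad t=s^{dd}\cup t_1\cup\dots\cup t_m.$$

**Proposition 9.** *If the system has a solution, the identity $s\cup t=t$ fails for some proper programs. Otherwise it is valid.*

*Proof.* Suppose there is a solution. Choose an alphabet $A$ of size at least $n_1\cdots n_k$ and at least $a_i+b_i$ for all $i$. For each $i$, choose disjoint $A_i,B_i\subseteq A$ of sizes $a_i,b_i$. Assign $y=[1]$, $x_i=[n_i]$ and
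$$u_i=\{a\leftarrow b\mid a\in A,\ b\in A_i\},\qquad v_i=\{a\leftarrow b\mid a\in A,\ b\in B_i\}.$$
For each head, the bodies in $w_i$ are the nonempty subsets of $A_i\cup B_i$ of size at most $n_i$. Since $n_i\le a_i+b_i$, we get $\|w_i\|=n_i$ and $w_iy^d=[n_i]$. By Lemma 6, $\|s\|=n_1\cdots n_k$.

The bodies of $x_i(Ku_i)$ and $x_i(Kv_i)$ lie in $A_i$ and $B_i$, so their widths are at most $a_i$ and $b_i$. By (6), $\|K\|=\|s^{dd}\|=1$ and $\|t_j\|\le\mu_j$. Hence $\|t\|<\|s\|$, and $s\not\subseteq t$.

Now suppose there is no solution. Fix any assignment and a rule $a\leftarrow B$ of $s$. If $|B|\le1$, the rule lies in $s^{dd}$. So assume $|B|\ge2$.

The *graph* of an assignment joins the head of each assigned rule to its body atoms by undirected edges. Consider a term built by union and composition from variables and $y^d$, with $\nu$ occurrences of variables, and a rule in its value. We can shrink the assigned programs so that this rule is still obtained and all atoms still occurring lie within distance $2\nu$ of its head, in the graph of the shrunken assignment. For a variable or $y^d$, keep a single rule. For a union, use one summand. For a composition, unite the subprograms obtained for the rules being composed, so that the distance bounds add.

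Apply this to $s$, where $\nu=4k$. By monotonicity, it suffices to find $a\leftarrow B$ in $t$ under the shrunken assignment. Values of terms over $\{\circ,\cup,{}^d\}$ do not depend on unused atoms, so let $A$ be the set of atoms that still occur. The graph has at least two vertices and diameter at most $16k$. The program $N$ contains both directions of every edge, and therefore $[1]\subseteq K$.

Give each unknown the width of its representing term as its value. We check that $n_i\le a_i+b_i$. A rule of $w_i$ arises from a rule $c\leftarrow B'$ of $x_i$ by choosing a rule of $u_i$ or of $v_i$ for each atom of $B'$. Let $C_u$ and $C_v$ be the unions of the bodies chosen from $u_i$ and from $v_i$.

Suppose some $b_0\in B'$ uses $u_i$. By a rule of $K$, send each atom that uses $u_i$ to itself and every other atom of $B'$ to $b_0$. Then apply the chosen rules of $u_i$. This shows $(c\leftarrow C_u)\in x_i(Ku_i)$, so $|C_u|\le a_i$. If no atom uses $u_i$, the same bound is trivial. Symmetrically $|C_v|\le b_i$, which proves $n_i\le a_i+b_i$.

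Our values are not a solution, so some $j$ satisfies
$$\mu_j\ge n_1\cdots n_k\ge\|s\|\ge|B|.$$
By Lemma 6 and $[1]\subseteq K$, we have $[\mu_j]\subseteq t_j$. Hence $(a\leftarrow B)\in t$. ∎

### 4.3 A Single Variable

We encode several programs in one by labelling their rules with oriented paths, a standard device in the study of graph homomorphisms (cf. Feder & Vardi, 1998).

**Lemma 10.** *For each $h$ one can compute terms $\tau_1(x),\dots,\tau_h(x)$ over $\{\circ,{}^d\}$ with the following property. For all proper programs $P_1,\dots,P_h$ over $A$, some program $P$ over an extension of $A$ satisfies $\tau_i(P)=P_i$ for every $i$.*

*Proof.* Put $L=h+3$, $F=x^{dd}$, $G=x^d$ and
$$\tau_i=(F^{i+1}GF^{L-i})(G^2xG^{L-1}).$$
The atoms of $P$ will have levels $0,\dots,L$, with $A$ at level $0$. Let $\emptyset\ne B\subseteq A$, let $\rho$ have level $L$, and let $1\le j\le L-2$. A *link of type $j$* from $B$ to $\rho$ consists of:

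- a chain of Krom rules $b\leftarrow b_1\leftarrow\dots\leftarrow b_{j+1}$ for every $b\in B$;
- a chain of Krom rules $c_j\leftarrow c_{j+1}\leftarrow\dots\leftarrow c_{L-1}\leftarrow\rho$;
- the rule $c_j\leftarrow\{b_{j+1}\mid b\in B\}$.

The subscripted atoms are new for each link, and the subscript is the level. For every $i$ and every rule $a\leftarrow B$ of $P_i$, take a new atom $\rho$, a link of type $i$ from $\{a\}$ to $\rho$, and a link of type $L-2=h+1$ from $B$ to $\rho$. Let $P$ be the union of all links.

Read a proper Krom rule as a step from its head to its body. Steps of $F$ raise the level by one, and steps of $G$ are their reverses. A walk along $F^{i+1}GF^{L-i}$ goes from level $0$ to level $L$ and meets these levels only at its ends. So it stays in one link, say of type $j$. Its initial $F$-steps force $i+1\le j+1$, and its final $F$-steps force $i\ge j$. Conversely, every link of type $i$ carries such a walk. Hence the first factor of $\tau_i$ consists of the rules $a\leftarrow\rho$, where $\rho$ was created for a rule of $P_i$ with head $a$.

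The second factor lowers the level by $L$, so its heads are atoms $\rho$. From $\rho$, the program $G^2$ leads to the atom $c_{L-2}$ of either link. The rule $c_{L-2}\leftarrow c_{L-1}$ cannot be continued by $G^{L-1}$, because $G$-steps from $c_{L-1}$ stop at $c_j$ and $j\ge1$. The only other rule available is the third item of the link of type $L-2$, and $G^{L-1}$ turns its body into $B$. So the second factor consists of the rules $\rho\leftarrow B$, and $\tau_i(P)=P_i$. ∎

**Theorem 11.** *The valid identities over $\{\circ,\cup,{}^d\}$ in one variable form a $\Pi^0_1$-complete set.*

*Proof.* Substitute the terms of Lemma 10 for the variables of $s\cup t=t$. Validity is preserved, and so is every counterexample consisting of proper programs. Now apply Proposition 9 and Lemma 8. ∎

**Corollary 12.** *None of the theories in Theorems 5 and 11 has a sound and complete calculus with a recursively enumerable set of proofs. For none of them does a computable function of an invalid identity bound the number of atoms needed to refute it.*

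*Proof.* Either would make a $\Pi^0_1$-complete set recursively enumerable. ∎

## 5. Closures

The reduction in §3 needs an iteration that forgets its earlier stages, and the one in §4 needs syntactic equality. We now remove both features. Call a term over $\{\circ,\cup,{}^d,{}^*,1,\emptyset\}$ *cumulative* if every star in it occurs in the form $(1\cup\sigma)^*$. Cumulative terms still express least models.

We use the theorem that satisfiability in finite Kripke structures is decidable for the modal $\mu$-calculus with backward modalities (Bojańczyk, 2002; see also Bárány & Bojańczyk, 2012).

**Theorem 13.** *Validity of identities between cumulative terms is decidable modulo subsumption equivalence and modulo least model equivalence.*

*Proof.* Consider finite Kripke structures with a relation $R_x$ for each variable $x$ and one further relation $R$. Such a structure defines an assignment whose alphabet is the set of worlds:
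$$x=\{a\leftarrow\{b\mid\rho\,R\,b\}\ \mid\ a\,R_x\,\rho\}.$$
Every assignment arises in this way after adding one new atom $\rho$ per rule. Adding unused atoms changes the value of a term only by rules $\rho\leftarrow\rho$ on the new atoms, so it preserves counterexamples.

We use path expressions with composition, union, converse, iteration and tests. Diamonds over them translate into the $\mu$-calculus with backward modalities in the usual way. Identify formulas with their sets of worlds. For each cumulative $\tau$ and formula $\varphi$, we construct a formula $T_\tau(\varphi)$ defining $\tau\varphi$, and a path expression $E_\tau(\varphi)$ defining
$$\{(a,b)\mid b\in B\subseteq\varphi\text{ for some }(a\leftarrow B)\in\tau\}.$$

| Term | $T(\varphi)$ | $E(\varphi)$ |
|---|---|---|
| $x$ | $\langle R_x\rangle[R]\varphi$ | $R_x;([R]\varphi)?;R$ |
| $\emptyset$ | $\bot$ | $\bot?$ |
| $1$ | $\varphi$ | $\varphi?$ |
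| $\sigma\cup\tau$ | $T_\sigma(\varphi)\vee T_\tau(\varphi)$ | $E_\sigma(\varphi)\cup E_\tau(\varphi)$ |
| $\sigma\tau$ | $T_\sigma(T_\tau(\varphi))$ | $E_\sigma(T_\tau(\varphi));E_\tau(\varphi)$ |
| $\sigma^d$ | $T_\sigma(\bot)\vee\langle E_\sigma(\top)^{-1}\rangle\varphi$ | $E_\sigma(\top)^{-1};\varphi?$ |
| $(1\cup\sigma)^*$ | $\chi:=\mu Z.\,\varphi\vee T_\sigma(Z)$ | $E_\sigma(\chi)^*;\varphi?$ |

Here $Z$ is fresh. All entries are positive in $\varphi$, so the fixed point is well formed.

Every entry except the last path expression follows directly from the definitions. For that one, put $\chi_j=(1\cup\sigma)^j\varphi$. These sets increase, and they equal $\chi$ for all $j\ge j_0$, say. By the composition clause, the relation for $(1\cup\sigma)^n$, $n\ge1$, is
$$E_{1\cup\sigma}(\chi_{n-1});\dots;E_{1\cup\sigma}(\chi_0),$$
and for $n=0$ it is $\varphi?$. Each of these is contained in $E_\sigma(\chi)^*;\varphi?$. Conversely, take an $E_\sigma(\chi)$-path of length $l$ ending in $\varphi$, and extend it by $j_0$ stationary steps. It then belongs to the relation for $n=l+j_0$.

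Thus $\sigma=\tau$ is valid modulo subsumption equivalence iff $\neg(T_\sigma(p)\leftrightarrow T_\tau(p))$ has no finite model, where $p$ is a propositional letter. This is decidable. For least model equivalence, apply the same test to $(1\cup\sigma)^*\emptyset$ and $(1\cup\tau)^*\emptyset$. ∎

## 6. Related Work

The operations studied here are those of Antić (2024). The closest work on their identities is Antić (2026), which proves Conway's sum-star and product-star identities for Krom programs. For proper Krom programs, that is, for relations, the dual-free identities follow from finitely many quasi-equations (Kozen, 1994), and the identities with the dual are decidable in polynomial space (Brunet & Pous, 2016). Theorems 5 and 11 show that neither result extends to arbitrary bodies.

A program is a finite multirelation, and sequential composition is the composition of Peleg (1987). Furusawa and Struth (2015, 2016) give sound axiom systems for it, and Furusawa, Guttmann, and Struth (2023) study further operations. The star of concurrent dynamic algebra is a least fixed point and satisfies $PP^*\subseteq P^*$, which fails in Example 1. These axiom systems do not include the dual $P^d$. We know of no earlier undecidability result for the signatures of Theorems 5 and 11.

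Kleene algebra becomes undecidable when residuals and meets are added (Kuznetsov, 2019), or under commutativity hypotheses (Azevedo de Amorim, Zhang, & Gaboardi, 2024). Miller and Moss (2005) prove undecidability for iterated relativization in modal logic, where negation is available and the iteration changes the model. Our identities use none of these devices.

Two ideas behind the reductions come from elsewhere. Larsson and Wästlund (2012) simulate cellular automata in games by reading two counters as tape and time, and the exponents of $s$ and $t$ play these roles in Theorem 2. Ioannidis and Ramakrishnan (1995) turn polynomial inequalities into inclusions between unions of conjunctive queries under bag semantics. Programs have no multiplicities and their union gives only a maximum of widths, which is why §4 passes through width systems.

The cumulative star of §5 corresponds to the denotation that O'Keefe (1985) gives to a program.

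## 7. Future Work

We leave three questions open. The first is whether Theorem 5 holds with one variable. The second is whether it holds, under equality, without the constant $\emptyset$, which our proof uses to turn programs into interpretations. The third is whether the identities of composition and the dual are decidable in the absence of union.

## 8. Conclusion

Over all finite alphabets, the identities of propositional logic programs cannot be effectively axiomatized, for two separate reasons. With composition and the empty program, the star simulates Turing machines, even modulo least models. With composition and union, the dual expresses Diophantine problems through syntactic equality. Restricting to cumulative terms and comparing programs by their operators or least models gives a decidable theory.

## References

Antić, C. (2024). Sequential composition of propositional logic programs. *Annals of Mathematics and Artificial Intelligence*, 92(2), 505–533. arXiv:2009.05774.

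Antić, C. (2026). The algebra of Krom logic programs. arXiv:2606.15719.

Azevedo de Amorim, A., Zhang, C., & Gaboardi, M. (2024). Kleene algebra with commutativity conditions is undecidable. arXiv:2411.15979.

Bárány, V., & Bojańczyk, M. (2012). Finite satisfiability for guarded fixpoint logic. *Information Processing Letters*, 112.

Bloom, S. L., Ésik, Z., & Stefanescu, G. (1995). Notes on equational theories of relations. *Algebra Universalis*, 33.

Bojańczyk, M. (2002). Two-way alternating automata and finite models. In *ICALP 2002*.

Brunet, P., & Pous, D. (2016). Algorithms for Kleene algebra with converse. *Journal of Logical and Algebraic Methods in Programming*, 85.

Feder, T., & Vardi, M. Y. (1998). The computational structure of monotone monadic SNP and constraint satisfaction: A study through Datalog and group theory. *SIAM Journal on Computing*, 28.

Furusawa, H., Guttmann, W., & Struth, G. (2023). On the inner structure of multirelations. arXiv:2305.11342.

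Furusawa, H., & Struth, G. (2015). Concurrent dynamic algebra. *ACM Transactions on Computational Logic*, 16. arXiv:1407.5819.

Furusawa, H., & Struth, G. (2016). Taming multirelations. *ACM Transactions on Computational Logic*, 17. arXiv:1501.05147.

Ioannidis, Y. E., & Ramakrishnan, R. (1995). Containment of conjunctive queries: Beyond relations as sets. *ACM Transactions on Database Systems*, 20.

Kozen, D. (1994). A completeness theorem for Kleene algebras and the algebra of regular events. *Information and Computation*, 110.

Kuznetsov, S. (2019). Action logic is undecidable. arXiv:1912.11273.

Larsson, U., & Wästlund, J. (2012). From heaps of matches to the limits of computability. arXiv:1202.0664.

Matiyasevich, Yu. V. (1970). Enumerable sets are Diophantine. *Doklady Akademii Nauk SSSR*, 191.

Miller, J. S., & Moss, L. S. (2005). The undecidability of iterated modal relativization. *Studia Logica*, 79.

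O'Keefe, R. A. (1985). Towards an algebra for constructing logic programs. In *SLP 1985*, 152–160.

Peleg, D. (1987). Concurrent dynamic logic. *Journal of the ACM*, 34.

Robinson, J. (1949). Definability and decision problems in arithmetic. *Journal of Symbolic Logic*, 14.
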